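# Sharp Perturbed Sums of Squares Theorems and the Super-Accuracy of SDP Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** SemiDefinite Programming (SDP) solvers often return the optimal value $f^*$ of a Polynomial Optimization Problem (POP) when they are applied to a relaxation which is inexact or even infeasible. We determine the range of tolerances for which this happens. Lasserre's relaxation of order $r$, with an error $\epsilon_r$ admitted in its equations, converges to $f^*$ for every POP if and only if $r\ll\log(1/\epsilon_r)\ll r\log r$. It converges for every POP with a compact feasible region, archimedean or not, if and only if $r\ll\log(1/\epsilon_r)\ll r^2$. For the Adaptive SOS relaxation of Muramatsu, Waki and Tunçel, the first condition is necessary and sufficient in both cases. For unconstrained problems, we show that the limit at the critical tolerance $(\pi\tau/2r)^{2r}$ is governed by sums of squares of functions of bandwidth $\tau$. As an application, we prove that infeasible interior-point methods exhibit the phenomenon in exact arithmetic.

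## 1 Introduction

### 1.1 SDP relaxations for POP

Let $f,f_1,\dots,f_m\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$, where the $f_j$ are nonconstant. We study the POP
$$f^*=\inf\{f(x):x\in K\},\qquad K=\{x\in\mathbb R^n: f_j(x)\ge0\ (j=1,\dots,m)\}.\tag{1}$$
We allow $m=0$, $f^*=\pm\infty$, and an infimum which is not attained.

Let $\Sigma$ be the cone of sums of squares (SOS), and let $\Sigma_r$ be its closed subcone of polynomials of degree at most $2r$. Put $f_0=1$. The quadratic module $M(f_1,\dots,f_m)$ consists of the polynomials
$$\sum_{j=0}^m\sigma_jf_j,\qquad \sigma_j\in\Sigma.\tag{2}$$
We write $M_r$ for the set of those with $\deg(\sigma_jf_j)\le2r$ for all $j$. Lasserre's relaxation [L01] maximizes $\rho$ subject to $f-\rho\in M_r$.

The module is *archimedean* if it contains $R^2-|x|^2$ for some $R$. By Putinar's theorem [P93], it then contains every polynomial positive on $K$, and the relaxations converge to $f^*$. If $K$ is only compact, Schmüdgen's theorem [S91] gives the same conclusion after all products of distinct $f_j$ are added as generators.

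Muramatsu, Waki and Tunçel [MWT] proposed a smaller relaxation, called *Adaptive SOS*. Let $\tilde{\mathcal F}_j$ be the support of $f_j$ together with $0$, and let $\tilde r_j=\lfloor r/\deg f_j-1/2\rfloor$. For $j\ge1$, they require the polynomials squared in $\sigma_j$ to be supported in the $\tilde r_j$-fold sumset of $\tilde{\mathcal F}_j$. We denote the resulting cone by $M_r^{\rm ad}\subseteq M_r$. It contains $q(f_j)^2f_j$ for every univariate $q$ such that this product has degree at most $2r$.

### 1.2 The problem of super-accuracy

Without the archimedean property, all of these relaxations may be infeasible, or stay far below $f^*$. Nevertheless, solvers return $f^*$ at quite low orders [HL05, WNM12, W12]. This behavior is named *super-accuracy* in [MWT].

The explanation given there builds on Lasserre and Netzer [LN07]. Let
$$\Theta_r(x)=1+\sum_{i=1}^nx_i^{2r}.$$
If $[-b,b]^n$ contains a minimizer, then adding $\epsilon\Theta_r(x/b)$ to $f$ brings the value of some relaxation within $O(\epsilon)$ of $f^*$. The perturbation is then interpreted as a numerical error.

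This leaves three questions open. First, the order $r$ is not estimated, so the result does not say at which orders and tolerances super-accuracy occurs, or when it disappears. Second, it does not say how much is lost by passing to Adaptive SOS. Third, it requires an error in a favorable direction, and [MWT, Section 2.1] leaves unexplained why the errors of a solver should have such a direction.

### 1.3 Contribution of this paper

We answer these questions asymptotically. Our main tool is a sharp perturbed SOS theorem. A polynomial with positive infimum on $K$ lies within distance $r^{-cr}$ of $M_r^{\rm ad}$, with no assumption on $K$. If $K$ is compact, it lies within distance $e^{-cr^2}$ of $M_r$. Thus Putinar's theorem survives the loss of its hypothesis up to a superexponentially small error in the coefficients. Both rates are optimal, and they lead to a characterization of the tolerances for which the relaxations always converge.

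Section 2 states the results and applies them to interior-point methods. Section 3 contains the examples which prove sharpness. The perturbed SOS theorems are proved in Section 4, and related work is discussed in Section 5.

## 2 The range of super-accuracy

### 2.1 Main results

For $\epsilon\ge0$ and $2r\ge\max(\deg f,\deg f_1,\dots,\deg f_m)$, define
$$\rho_r(\epsilon)=\sup\{\rho: f-\rho+\epsilon\Theta_r\in M_r\},$$
and define $\rho_r^{\rm ad}(\epsilon)$ in the same way from $M_r^{\rm ad}$. These SDPs have the same sizes as the unperturbed ones.

Let $\|h\|$ be the sum of the absolute values of the coefficients of $h$. This norm is submultiplicative. We recall in Lemma 5 that
$$\|h\|\,\Theta_r\pm h\in\Sigma_r\qquad(\deg h\le2r).\tag{3}$$
Hence $\rho_r(\epsilon)$ lies between the values obtained by admitting an arbitrary residual of norm $\epsilon$ and of norm $(n+1)\epsilon$ in the equations of the relaxation. The conditions in Theorems 1 and 3 do not change when $\epsilon_r$ is multiplied by a constant or by a fixed power of $r$. So these theorems also hold for tolerances measured in the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm.

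**Theorem 1.** *Let $0<\epsilon_r<1$ and $\Lambda_r=\log(1/\epsilon_r)$.*

*i. We have $\rho_r(\epsilon_r)\to f^*$ for every POP if and only if*
$$\Lambda_r/r\to\infty\quad\text{and}\quad\Lambda_r/(r\log r)\to0.\tag{4}$$

*ii. We have $\rho_r(\epsilon_r)\to f^*$ for every POP with compact $K$ if and only if*
$$\Lambda_r/r\to\infty\quad\text{and}\quad\Lambda_r/r^2\to0.\tag{5}$$

*iii. If (4) holds, then $\rho_r^{\rm ad}(\epsilon_r)\to f^*$ for every POP. If (4) fails, then this convergence fails for some POP with compact $K$.*

For example, the choice $\epsilon_r=(\log r)^{-r}$ makes both relaxations converge for all POPs. It needs no bound on a minimizer, no denominator and no constraint qualification.

Sufficiency follows from the next result. We use the convention $\inf\emptyset=+\infty$.

**Theorem 2.** *Let $p\in\mathbb R[x]$ satisfy $\inf_Kp>0$. There is a constant $C$ such that the following hold for all sufficiently small $\epsilon>0$, where $\Lambda=\log(1/\epsilon)$.*

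*i. If $r\ge C\Lambda/\log\Lambda$, then $p+h\in M_r^{\rm ad}$ for some $h$ with $\deg h\le2r$ and $\|h\|\le\epsilon$.*

*ii. If $K$ is compact and $r\ge C\sqrt\Lambda$, then $p+h\in M_r$ for some $h$ with $\deg h\le2r$ and $\|h\|\le\epsilon$.*

*In both cases, the Gram matrices of the multipliers can be chosen with total trace at most $\epsilon^{-1/2}$.*

*Proof of sufficiency in Theorem 1:* For $x\in K$, evaluation at $x$ gives
$$\rho_r^{\rm ad}(\epsilon_r)\le\rho_r(\epsilon_r)\le f(x)+\epsilon_r\Theta_r(x).$$
The right-hand side tends to $f(x)$ because $\Lambda_r/r\to\infty$. So the upper limits are at most $f^*$.

Now let $\rho<f^*$. Condition (4) gives $\Lambda_r/\log\Lambda_r=o(r)$, and (5) gives $\sqrt{\Lambda_r}=o(r)$. By Theorem 2 and (3), $f-\rho+\epsilon_r\Theta_r$ belongs to the relevant cone for all large $r$. $\Box$

Theorem 2 also applies when the tolerance is prescribed. Suppose that $K$ is compact and that a minimizer lies in $[-1,1]^n$. For each $\eta>0$ and all small $\epsilon$, we obtain
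$$f^*-\eta\le\rho_r(\epsilon)\le f^*+(n+1)\epsilon\qquad\text{whenever } r\ge C_\eta\sqrt{\log(1/\epsilon)}.$$
Thus the order at which super-accuracy begins grows at most like the square root of the number of digits.

For unconstrained problems we can describe how super-accuracy disappears. For $\tau\ge0$, let $\mathcal B_\tau$ be the set of $p\in\mathbb R[x]$ for which there are entire functions $F_1,F_2,\dots$ on $\mathbb C^n$ and constants $C,d$ such that
$$p(x)=\sum_k|F_k(x)|^2\quad(x\in\mathbb R^n),\qquad\sum_k|F_k(z)|^2\le C(1+|z|)^{2d}e^{2\tau\|{\rm Im}\,z\|_\infty}\quad(z\in\mathbb C^n).\tag{6}$$
The Fourier transforms of the $F_k$ are then supported in $\Delta_\tau=\{\xi:\|\xi\|_1\le\tau\}$. Define
$$\beta(\tau)=\sup\{\rho:f-\rho\in\mathcal B_\tau\}.$$
This function is nondecreasing and at most $f^*$. Liouville's theorem and the closedness of $\Sigma_d$ give $\mathcal B_0=\Sigma$. Hence $\beta(0)$ is the exact value of every unperturbed relaxation.

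**Theorem 3.** *Let $m=0$. Suppose that $r\,\epsilon_r^{1/2r}\to\pi\tau/2$, with $0\le\tau<\infty$, as $r$ runs through an infinite set of integers.*

*i. If $\tau=0$, then $\rho_r(\epsilon_r)\to\beta(0)$. If $\tau>0$, then*
$$\sup_{\tau'<\tau}\beta(\tau')\le\liminf\rho_r(\epsilon_r)\le\limsup\rho_r(\epsilon_r)\le\beta(\tau).$$
*In particular, $\rho_r(\epsilon_r)\to\beta(\tau)$ for all but countably many $\tau$.*

*ii. We have $\beta(\tau)\to\beta(0)$ as $\tau\downarrow0$. If the leading form of $f$ is positive definite, then $\beta(\tau)\ge f^*-O(\tau^{-2})$ as $\tau\to\infty$.*

Suppose that the leading form is positive definite, and let $\beta(0)<\rho<f^*$. Then $\tau_\rho=\inf\{\tau:\beta(\tau)>\rho\}$ is positive and finite. Except for countably many $\rho$, Theorem 3 shows that the least $\epsilon$ with $f-\rho+\epsilon\Theta_r\in\Sigma_r$ is
$$\left(\frac{\pi\tau_\rho+o(1)}{2r}\right)^{2r}.$$

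### 2.2 Application: the direction of the error

We now show that the favorable error is produced by the algorithm, so that rounding is not needed.

Fix either relaxation, and let $u_j$ be the vector of monomials allowed in $\sigma_j$. For a block diagonal matrix $X=(X_0,\dots,X_m)$, put $\mathcal A(X)=\sum_jf_j\,u_j^TX_ju_j$. The order $N$ of $X$ is $O(r^n)$. The relaxation maximizes $\rho$ subject to $\rho+\mathcal A(X)=f$ and $X\succeq0$. Its dual minimizes $L(f)$ over linear functionals $L$ with $L(1)=1$ and $S=\mathcal A^*(L)\succeq0$.

Consider an infeasible primal-dual method which starts from $(\rho,X,L,S)=(0,\lambda I,0,\lambda I)$ and uses a common primal and dual step length. Each Newton step multiplies all residuals of the linear equations by the same factor. Let $\nu\in(0,1)$ be the accumulated factor, and put $t=\nu\lambda/(1-\nu)$. After division by $1-\nu$, the iterate satisfies
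$$\rho+\mathcal A(X)=f+t\mathcal A(I),\qquad S=\mathcal A^*(L)+tI,\qquad L(1)=1,\qquad X,S\succ0.\tag{7}$$
The infeasible central path is given by (7) and $XS=t(\lambda+t)I$.

The error $t\mathcal A(I)$ has a favorable direction. The dual error $tI$ works against it, since it penalizes certificates of large trace. This is why Theorem 2 includes a trace bound.

**Theorem 4.** *Let $f^*$ be finite, and let $t=t_r$ be such that $\Lambda_r=\log(1/t_r)$ satisfies (4). For Lasserre's relaxation with compact $K$, it is enough to assume (5).*

*i. For all large $r$ and every $\mu>0$, system (7) has a solution with $XS=\mu I$.*

*ii. For every sequence of solutions of (7) with $X\bullet S\to0$ as $r\to\infty$, both objective values $\rho$ and $L(f)$ tend to $f^*$.*

*Proof:* Fix $\eta>0$ and $x\in K$ with $f(x)<f^*+\eta$. Apply Theorem 2 to $p=f-f^*+\eta$ with $\epsilon=t/2$. This gives $p+h=\mathcal A(Y')$ with $Y'\succeq0$ and ${\rm tr}\,Y'\le(t/2)^{-1/2}$.

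Every monomial of degree at most $2r$ is a product of two entries of $u_0$. Hence $h=\mathcal A(H)$ for a symmetric $H$ of spectral norm at most $\|h\|\le t/2$. The matrix $Y=Y'+(t/2)I-H$ satisfies
$$Y\succeq0,\qquad\mathcal A(Y)=p+(t/2)\mathcal A(I),\qquad t\,{\rm tr}\,Y\to0.$$

The choice $\rho=f^*-\eta$, $X=Y+(t/2)I$, with $L$ the evaluation at $x$, solves (7). So the perturbed primal-dual pair is strictly feasible, and its central path exists [T01]. This proves i.

For any solution of (7), evaluation at $x$ gives $\rho\le f^*+\eta+o(1)$, since $\mathcal A(I)(x)\le e^{O(r)}$. Put
$$a=tL(\mathcal A(I))=t\,{\rm tr}\,S-Nt^2\ge-o(1).$$
From $X\bullet S=L(f)-\rho+a+t\,{\rm tr}\,X$ we get
$$L(f)+a\le\rho+o(1)\le f^*+\eta+o(1).$$
From $Y\bullet S\ge0$ we get
$$L(f)+a/2\ge f^*-\eta-o(1).$$
Thus $a\le4\eta+o(1)$. Since $\eta$ is arbitrary, $a\to0$, and the last two displays give ii. $\Box$

For fixed $\lambda$, we have $X\bullet S=Nt(\lambda+t)\to0$ on the infeasible central path. So this path has a long stretch on which the residuals and the duality gap are small and the objective is close to $f^*$. This holds even if every relaxation is infeasible.

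## 3 Examples

In this section we prove necessity in Theorem 1.

### 3.1 A tolerance which is too large

Suppose that $\Lambda_r/r\not\to\infty$. Then there is $a>1$ with $\epsilon_ra^{2r}\ge1$ for infinitely many $r$. Minimize $f=0$ subject to $x-a\ge0$ and $a+1-x\ge0$. By convexity,
$$x^{2r}-a^{2r}-2ra^{2r-1}(x-a)$$
is nonnegative on $\mathbb R$, and hence is an SOS. Therefore $\rho_r(\epsilon_r)\ge\rho_r^{\rm ad}(\epsilon_r)\ge1$ for infinitely many $r$, while $f^*=0$.

### 3.2 Unconstrained problems

Suppose that $\Lambda_r\ge c\,r\log r$ for some $c>0$ and infinitely many $r$. The Motzkin polynomial $g(z)=z_1^2z_2^2(z_1^2+z_2^2-3)+1$ has minimum $0$, and $g+\lambda\notin\Sigma$ for every $\lambda\in\mathbb R$ [M08, Section 1.2]. Choose an integer $\ell\ge1$ with $c(\ell+1)>2$, and let
$$f(x_1,x_2,y)=g(y^\ell x_1,y^\ell x_2).$$

If $\rho_r(\epsilon_r)\to f^*=0$, then $f+1+\epsilon_r\Theta_r\in\Sigma_r$ for large $r$. Substituting $y=\epsilon_r^{-1/2r}$ and $x_i=z_i/y^\ell$, we obtain
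$$g(z)+3+\epsilon_r^{\ell+1}\Theta_r(z)\in\Sigma_r.$$
Along our subsequence, $r\,\epsilon_r^{(\ell+1)/2r}\to0$. This contradicts Theorem 3 i, because $\beta(0)=-\infty$ for $g$. Part i of Theorem 1 follows.

### 3.3 A compact non-archimedean problem

The following POP is the first test problem in [MWT]; see also [PD01, W12]:
$$\inf\{-z_1-z_2:\ z_1-\tfrac12\ge0,\ z_2-\tfrac12\ge0,\ \tfrac12-z_1z_2\ge0\}=-\tfrac32.\tag{8}$$
Define a linear functional by
$$L_0(z^\alpha)=s(\alpha)\,16^{\alpha\cdot\alpha},$$
where $s(\alpha)=-1$ if both $\alpha_1$ and $\alpha_2$ are odd, and $s(\alpha)=1$ otherwise. We claim that $L_0$ is nonnegative on $M'=M(z_1-1,z_2-1,-z_1z_2)$.

For $\gamma\in\{0,1\}^2$, put $d_{\alpha,\gamma}=16^{(2\alpha+\gamma)\cdot(2\alpha+\gamma)}$. The parallelogram law gives
$$|L_0(z^{\alpha+\alpha'+\gamma})|=\sqrt{d_{\alpha,\gamma}d_{\alpha',\gamma}}\;16^{-(\alpha-\alpha')\cdot(\alpha-\alpha')}.$$
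Moreover, $\sum_{\delta\in\mathbb Z^2\setminus\{0\}}16^{-\delta\cdot\delta}\le(17/15)^2-1<1/2$. By diagonal dominance, every $q=\sum c_\alpha z^\alpha$ satisfies
$$\frac12\sum_\alpha c_\alpha^2d_{\alpha,\gamma}\le s(\gamma)L_0(z^\gamma q^2)\le\frac32\sum_\alpha c_\alpha^2d_{\alpha,\gamma}.$$
Hence $L_0(q^2)\ge0$ and $L_0(-z_1z_2q^2)\ge0$. If $\gamma$ is a unit vector, then $d_{\alpha,\gamma}\ge16d_{\alpha,0}$, so $L_0(z_iq^2)\ge L_0(q^2)$. This proves the claim.

The constraints of (8) belong to $M'$. So for this problem,
$$\rho_r(\epsilon)\le-32+3\cdot16^{4r^2}\epsilon,$$
and the order $\sqrt\Lambda$ in Theorem 2 ii cannot be improved.

To make the constant in the exponent arbitrarily small, substitute $z_i=y^{\ell+1}x_i$ in (8), and add the constraints $y-1\ge0$ and $2y^{\ell+1}x_1-y\ge0$. The new POP in $(x_1,x_2,y)$ has a compact feasible region and $f^*=-3/2$. Let $T=16^{2r/\ell}$. The substitution $y\mapsto T$, $x_i\mapsto z_i/T^\ell$ maps its constraints to
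$$Tz_1-\tfrac12,\qquad Tz_2-\tfrac12,\qquad\tfrac12-T^2z_1z_2,\qquad T-1,\qquad T(2z_1-1),$$
all of which lie in $M'$. Composing this substitution with $L_0$, we get
$$\rho_r(\epsilon)\le-32T+\epsilon\,(3+16^{4r^2/\ell}).$$
If $\Lambda_r\ge cr^2$ for infinitely many $r$, choose $\ell>(4\log16)/c$. Then $\rho_r(\epsilon_r)\to-\infty$ along these $r$. Part ii of Theorem 1 follows.

### 3.4 Adaptive SOS on a compact feasible region

Substitute $z_i=x_i^\ell$ in (8), where $\ell$ is odd. In Adaptive SOS, the multiplier of $z_i-\frac12$ is a sum of squares of polynomials in $z_i$ of degree at most $r$.

Let $T=16(r+1)^2$, and let $\nu$ be the uniform probability measure on $J=[T,T(1+r^2)]$. For a univariate $q$ of degree at most $r$, Chebyshev's extremal inequality and the Legendre expansion give
$$q(0)^2\le\cosh^2(2)\,\max_Jq^2\le15(r+1)^2\int q^2\,d\nu.$$
Let $L$ be integration against $\frac12(\nu\otimes\delta_0+\delta_0\otimes\nu)$ in the coordinates $z$. Then
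$$2L\big((z_i-\tfrac12)q(z_i)^2\big)\ge(T-\tfrac12)\int q^2\,d\nu-\tfrac12q(0)^2\ge0.$$
The third constraint equals $\frac12$ on the support of the measure. Thus $L\ge0$ on $M_r^{\rm ad}$, and for large $r$,
$$\rho_r^{\rm ad}(\epsilon)\le-T+\epsilon\big(1+(T(1+r^2))^{2r/\ell}\big)\le-T+\epsilon\,r^{9r/\ell}.$$
If $\Lambda_r\ge c\,r\log r$ for infinitely many $r$, choose $\ell>9/c$. Then $\rho_r^{\rm ad}(\epsilon_r)\to-\infty$ along these $r$. This completes the proof of Theorem 1.

The case $\ell=1$ separates the two relaxations on (8) itself. For $\epsilon_r=r^{-9r}$, we have $\rho_r(\epsilon_r)\to-3/2$ and $\rho_r^{\rm ad}(\epsilon_r)\to-\infty$.

## 4 Proofs of the perturbed sums of squares theorems

### 4.1 Reduction to a large ball

A *certificate* for $p$ from $g_1,\dots,g_s$ is an identity
$$p=\sum_{j=0}^sg_j\sum_iq_{ji}^2,\qquad g_0=1.$$
Its *degree* is $\max\deg(g_jq_{ji}^2)$, and its *size* is $\sum\|q_{ji}\|^2$. The size bounds the total trace of the Gram matrices. For a fixed box $J$ with nonempty interior, expansion in the Legendre polynomials of $J$ gives
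$$\|q\|^2\le C_J^{\deg q+1}\int_Jq^2.\tag{9}$$

**Lemma 5.** *There is a constant $C$, depending only on $n$, such that the following hold.*

*i. Relation (3) is valid.*

*ii. Every representation of $\sigma\in\Sigma_d$ as a sum of squares has size at most $C^{d+1}\|\sigma\|$.*

*iii. Let $0\le a\le1/4$, and let $\phi\in\mathbb R[u]$ have degree at most $d$ and be nonnegative on $[a,1]$. Then $\phi$ has a certificate from $u-a$ and $1-u$ of degree at most $d+1$ and size at most $C^{d+1}\|\phi\|$.*

*Proof:* Hurwitz [H91] proved that $\sum_{i=0}^n\frac{\alpha_i}{2r}x_i^{2r}-x^\alpha$ is an SOS when $\alpha_0+\dots+\alpha_n=2r$. Setting $x_0=1$, and changing the sign of a variable if some exponent is odd, we get $\Theta_r\pm x^\alpha\in\Sigma_r$ for every monomial of degree at most $2r$. This gives i.

Part ii follows from (9) with $J=[0,1]^n$.

For iii, the Markov–Lukács theorem gives $\phi=(u-a)\sigma_1+(1-u)\sigma_2$ with $\sigma_i\in\Sigma$ of degree at most $d$. On $J=[1/3,2/3]$ we have $\sigma_i\le12\|\phi\|$, and we apply (9). $\Box$

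Put $b_R=1-|x|^2/R^2$. The main step is to find how the cost of Putinar's certificate depends on the radius of an added ball constraint.

**Proposition 6.** *Let $\inf_Kp>0$. There is a constant $C$ such that, for all large $R$, the polynomial $p$ has certificates from $f_1,\dots,f_m,b_R$ as follows.*

*i. There is one of degree at most $R^C$ and size at most $\exp(R^C)$, in which the multiplier of each $f_j$, $j\ge1$, is the square of a polynomial in $f_j$.*

*ii. If $K$ is compact, there is one of degree at most $C\log R$ and size at most $\exp(C\log^2R)$.*

*Proof of Theorem 2:* Let $p=\sum_j\sigma_jf_j+\sigma b_R$ be a certificate of degree at most $D$ and size at most $Z$, where $R\ge n$. Put $w=|x|^2/R^2$, and let $N$ be the least even integer with $N\ge2\Lambda/\log R$. The polynomial $1-w+w^N$ is nonnegative for all real $w$, so it is an SOS. With $h=\sigma w^N$, we have
$$p+h=\sum_j\sigma_jf_j+\sigma\,(1-w+w^N).$$
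This is a certificate from $f_1,\dots,f_m$ alone, with the same multipliers for $j\ge1$. Its degree is at most $D+2N$, and its size is at most $Ze^{O(N)}$ by Lemma 5 ii. Also,
$$\|h\|\le Z(n/R^2)^N\le ZR^{-N}\le Ze^{-2\Lambda}.$$

For i, choose $R$ so that $R^C=\sqrt\Lambda$. Then $D\le\sqrt\Lambda$, $Z\le e^{\sqrt\Lambda}$ and $N=O(\Lambda/\log\Lambda)$.

For ii, choose $R$ so that $C\log^2R=\Lambda/4$. Then $D$ and $N$ are $O(\sqrt\Lambda)$, and $Z\le e^{\Lambda/4}$.

In both cases, $\|h\|\le\epsilon$ and the size is at most $e^{\Lambda/2}$ when $\Lambda$ is large. $\Box$

### 4.2 Arbitrary feasible regions

*Proof of Proposition 6 i:* Let $B=[-R,R]^n$ with $R\ge2$. Choose $\eta\in(0,1)$ such that $p>3\eta$ on $K$.

*Step 1: removing the constraints.* On the closed semialgebraic set $E=\{p\le3\eta\}$, the function $\max_{j\ge1}(-f_j)$ is positive. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth [BCR, Proposition 2.6.2]. Applying this to the reciprocal, we obtain $\kappa=R^{-O(1)}\le1$ such that every point of $E\cap B$ satisfies $f_j\le-\kappa$ for some $j$. Let $H=R^{O(1)}\ge1$ bound $|p|$ and all $|f_j|$ on $B$.

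Put $\lambda=4H^2(H+3)/\kappa^3$, and choose $\zeta=R^{-O(1)}$ with $\zeta\le\kappa/(2H)$ and $m\lambda H\zeta^2\le\eta$. By Jackson's theorem, some $q$ of degree $O(1/\zeta)$ approximates $\max(-u,0)$ within $\zeta$ on $[-1,1]$. Define
$$F=p-\lambda\sum_{j=1}^mf_j\,q(f_j/H)^2.$$
On $B$, each term $-\lambda f_jq(f_j/H)^2$ is at least $-\lambda H\zeta^2$. It is at least $\lambda\kappa^3/(4H^2)=H+3$ where $f_j\le-\kappa$. Therefore $2\eta\le F\le R^{O(1)}$ on $B$, and $\deg F\le R^{O(1)}$.

*Step 2: taking a square root.* Consider the trigonometric polynomial
$$G(\theta)=F(R\cos\theta_1,\dots,R\cos\theta_n)-\eta\ \ge\ \eta.$$
By Bernstein's inequality and the chain rule, the derivatives of $\sqrt G$ of order at most $n+1$ are bounded by $R^{O(1)}$. So its Fourier coefficient of index $\alpha$ is at most $R^{O(1)}(1+\|\alpha\|_\infty)^{-n-1}$ in absolute value.

The partial sum over $\|\alpha\|_\infty\le k$ thus approximates $\sqrt G$ within $R^{O(1)}/k$ in the $\ell_1$ norm of the Fourier coefficients. This norm is submultiplicative, and the norm of $\sqrt G$ is at most $R^{O(1)}$. The partial sum is even in each variable, so it equals $q_0(R\cos\theta_1,\dots,R\cos\theta_n)$ for a polynomial $q_0$. For a suitable $k=R^{O(1)}$, we obtain
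$$F=q_0^2+\eta+\sum_\alpha c_\alpha T_\alpha(y),\qquad\sum_\alpha|c_\alpha|\le\eta.$$
Here $y=x/R$, and $T_\alpha(y)=\prod_iT_{\alpha_i}(y_i)$ is a product of Chebyshev polynomials.

Hence $F-q_0^2$ is a nonnegative combination of $1$ and the polynomials $1\pm T_\alpha$. Let $U_k$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Then
$$1\pm T_\alpha=\frac12(1\pm T_\alpha)^2+\frac12\sum_{i=1}^n(1-y_i^2)\Big(U_{\alpha_i-1}(y_i)\prod_{l<i}T_{\alpha_l}(y_l)\Big)^2,$$
and $1-y_i^2=b_R+\sum_{l\ne i}y_l^2$. This gives the certificate.

It involves at most $R^{O(1)}$ squares. Each has degree at most $R^{O(1)}$ and is bounded by $R^{O(1)}$ on $B$. Inequality (9) with $J=[0,1]^n$ bounds the size. $\Box$

### 4.3 Compact feasible regions

We show that the radius $R$ can be replaced by $\sqrt R$ at a cost of degree $O(\log R)$, and then iterate.

**Lemma 7.** *If $K$ is compact, there are $C$ and $R_0>1$ such that, for every $R\ge R_0$, the polynomial $b_{\sqrt R}$ has a certificate from $f_1,\dots,f_m,b_R$ of degree at most $C\log R$ and size at most $\exp(C\log^2R)$.*

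*Proof:* We call a polynomial depending on $R$ *short* if its degree is $O(\log R)$ and its norm is at most $\exp O(\log^2R)$. We call a certificate short if its degree and size satisfy the same bounds. Write $g\sqsubseteq g'$ if $g'-g$ has a short certificate from $f_1,\dots,f_m,b_R$. A bounded number of such inequalities can be added or chained. Lemma 5 gives three further rules.

(a) Every short SOS is $\sqsupseteq0$, and an inequality can be multiplied by a short SOS.

(b) For a fixed $g$ of degree at most $2d$, we have $\pm g\sqsubseteq\|g\|(1+|x|^{2d})\sqsubseteq\|g\|(1+R^{2d})$.

(c) Let $u\in\mathbb R[x]$ have bounded degree and norm at most $R^{O(1)}$, and suppose that $a\sqsubseteq u\sqsubseteq1$ with $0\le a\le1/4$. If $\phi$ is a short univariate polynomial which is nonnegative on $[a,1]$, then $\phi(u)\sqsupseteq0$.

*Step 1: Schmüdgen's certificate.* Put $v=|x|^2$, and choose $N_0\ge1$ with $v<N_0-1$ on $K$. By Schmüdgen's theorem,
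$$N_0-1-v=\sum_{J\subseteq\{1,\dots,m\}}\sigma_J\prod_{j\in J}f_j,\qquad\sigma_J\in\Sigma.$$
Replacing each $f_j$ by $f_j+\zeta$ changes the right-hand side by $\sum_{i=1}^m\zeta^ig_i$, where the $g_i$ are fixed. By (b), there is $\zeta=R^{-O(1)}$ such that
$$\sum_J\sigma_J\prod_{j\in J}(f_j+\zeta)\sqsubseteq N_0-v.\tag{10}$$
Again by (b), there is a positive integer $k=O(\log R)$ such that the polynomials $u_j=(f_j+\zeta)/(4^k\zeta)$ satisfy $4^{-k}\sqsubseteq u_j\sqsubseteq1$.

*Step 2: products of constraints, with a denominator.* Let
$$P(u)=\prod_{i=1}^k(u+4^{-i}),\qquad Q(u)=\prod_{i=1}^k(u+2\cdot4^{-i}).$$
For $u\ge0$ and $a>0$ we have
$$\frac{u+a}{u+4a}\le\Big(\frac{u+a}{u+2a}\Big)^2\le\frac{u+a/2}{u+2a}.$$
We multiply these inequalities over $a=4^{-1},\dots,4^{-k}$. Both bounds telescope, and on $[4^{-k},1]$ we obtain
$$\frac u2\le\frac{u+4^{-k}}{u+1}\le\frac{P(u)^2}{Q(u)^2}\le\frac{u+4^{-k}/2}{u+1/2}\le3u.$$
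Write $P_j=P(u_j)$ and $Q_j=Q(u_j)$. By (c),
$$u_jQ_j^2-\tfrac13P_j^2\sqsupseteq0,\qquad2P_j^2-u_jQ_j^2\sqsupseteq0.\tag{11}$$

In new variables $w_1,\dots,w_m$, the polynomials $w_j-\frac13$ and $2-w_j$ generate an archimedean module. Each product $\prod_{j\in J}w_j$ is positive on $[1/3,2]^m$. By Putinar's theorem, it has a certificate from these generators of degree at most $2s$, where $s\ge1$ depends only on $m$.

In this fixed certificate, substitute $w_j=u_jQ_j^2/P_j^2$ and multiply by $\Pi^{4s}$, where $\Pi=P_1\cdots P_m$. A term $q(w)^2$ becomes the square of a short polynomial. A term $q(w)^2(w_j-\frac13)$ has $\deg q\le s-1$, and becomes
$$\big(q(w)\Pi^{2s}/P_j\big)^2\,\big(u_jQ_j^2-\tfrac13P_j^2\big),$$
where $q(w)\Pi^{2s}/P_j$ is a short polynomial. The terms with $2-w_j$ are treated in the same way. By (11),
$$\Big(\Pi^{2s}\prod_{j\in J}\frac{Q_j}{P_j}\Big)^2\prod_{j\in J}u_j\sqsupseteq0.$$

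Define
$$D_0(u)=\frac{P(u)^{2s}Q(u)}{P(0)^{2s}Q(0)},\qquad D=\prod_{j=1}^mD_0(u_j).$$
These polynomials are short, since $Q(0)\ge P(0)=2^{-k(k+1)}$. Multiplying the last inequality by $(\prod_{j\in J}P_j\prod_{j\notin J}Q_j)^2$ and by a short constant, we get $D^2\prod_{j\in J}u_j\sqsupseteq0$ for every $J$. Also $D_0\ge1$ on $[0,1]$, so $D_0(u_j)^2\sqsupseteq1$ by (c). Together with (10), these facts give
$$vD^2\sqsubseteq N_0D^2,\qquad1\sqsubseteq D^2.\tag{12}$$

*Step 3: removing the denominator.* Let $d=\deg D$ and $R\ge4N_0^2$. Since $D$ is short, there is an even integer $\ell\ge\max(d,2)$ with $\ell=O(\log R)$ and
$$4\|D\|^2R^d\le(R/N_0)^\ell.\tag{13}$$
Multiply the first inequality of (12) by the short SOS $\sum_{i<\ell}v^iN_0^{\ell-1-i}$, and the second by $v^\ell$. With (3), this gives
$$v^\ell\sqsubseteq v^\ell D^2\sqsubseteq N_0^\ell D^2\sqsubseteq N_0^\ell\|D\|^2(1+v^d).$$

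Put $y=v/R$. By (13), we have $4y^\ell\sqsubseteq1+y^d$. The polynomials $1+y^\ell-y^d$ and $y^\ell-1-\ell(y-1)$ are nonnegative for all real $y$, so they are short sums of squares. The first gives $3y^\ell\sqsubseteq2$. The second then gives $\ell(y-1)\sqsubseteq y^\ell-1\sqsubseteq0$. Hence $b_{\sqrt R}=1-y\sqsupseteq0$. $\Box$

*Proof of Proposition 6 ii:* When one certificate is substituted into another, the degree bounds add, and size bounds which are at least $1$ multiply. Apply Lemma 7 with the radii $R,R^{1/2},R^{1/4},\dots$ until a radius $R'<R_0$ is reached. Summing geometric series, we get a certificate for $b_{R'}$ of degree at most $2C\log R$ and size at most $\exp(2C\log^2R)$.

We have $b_{R_0}=b_{R'}+(R'^{-2}-R_0^{-2})|x|^2$. By Putinar's theorem, $p$ has a fixed certificate from $f_1,\dots,f_m,b_{R_0}$. Substitution completes the proof. $\Box$

**Remark 8.** Positivity of $p$ was used only to obtain $p\in M(f_1,\dots,f_m,b_{R_0})$, and $R_0$ can be taken arbitrarily large. This membership holds for $p=f-f^*$ if linear independence of the active gradients, strict complementarity and second order sufficiency hold at every minimizer [M08, N14]. For such problems with compact $K$, there is $c>0$ such that $f^*\le\rho_r(e^{-cr^2})\le f^*+e^{-cr^2+O(r)}$ for all large $r$.

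### 4.4 The critical tolerance

The constant $\pi/2$ in Theorem 3 comes from the Butterworth polynomials
$$B_N(u)=\prod_{k=1}^N(1+ue^{-i\theta_k}),\qquad\theta_k=\frac{(2k-1)\pi}{2N}.$$
Their zeros lie in the lower half-plane, and $|B_N(u)|^2=1+u^{2N}$ for real $u$. For $y\ge0$, the value
$$B_N(iy)=\prod_k(1+2y\sin\theta_k+y^2)^{1/2}$$
is positive and increasing in $y$. Put $s_N=\sum_k\sin\theta_k=1/\sin(\pi/2N)$, so that $s_N\sim2N/\pi$. From $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, we get
$$|\log B_N(iy)-s_Ny|\le Ny^2/2.\tag{14}$$

In the next two propositions, $r$ runs through an infinite set, $R=\epsilon_r^{-1/2r}$, and $r/R\to\pi\tau/2$.

**Proposition 9.** *If $p+\epsilon_r\Theta_r\in\Sigma_r$ for infinitely many $r$, then $p\in\mathcal B_\tau$.*

*Proof:* Write $p+\epsilon_r\Theta_r=\sum_kq_k^2$, and let $2d\ge\deg p$. On $\mathbb R^n$,
$$\sum_kq_k(x)^2\le C(1+|x|)^{2d}\max(1,\|x\|_\infty/R)^{2r},$$
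with $C$ independent of $r$.

Write $z\in\mathbb C^n$ as $z=a+iyv$, where $a,v\in\mathbb R^n$, $\|v\|_\infty=1$ and $y=\|{\rm Im}\,z\|_\infty$. For large $r$ we have $R'=R-\|a\|_\infty>0$, and $\|a+uv\|_\infty/R\le\max(1,|u|/R')$ for real $u$. Hence, on the real axis,
$$\sum_k|q_k(a+uv)|^2\le C'|W(u)|^2,\qquad W(u)=\big(u+i(1+|a|)\big)^dB_r(u/R'),$$
where $C'$ does not depend on $r$ or $z$.

The functions $q_k(a+uv)/W(u)$ are holomorphic on the closed upper half-plane, including infinity. By the maximum principle, the inequality also holds at $u=iy$. With (14), this gives
$$\sum_k|q_k(z)|^2\le C'(1+|a|+y)^{2d}\exp\big(2s_ry/R'+ry^2/R'^2\big).$$
The exponent tends to $2\tau y$, locally uniformly in $z$.

So the kernels $\sum_kq_k(z)\overline{q_k(w)}$ are locally uniformly bounded. By Montel's theorem, a subsequence converges to a positive semidefinite kernel which is holomorphic in $(z,\bar w)$. This kernel equals $\sum_kF_k(z)\overline{F_k(w)}$, where the entire functions $F_k$ form an orthonormal basis of its reproducing kernel Hilbert space. The bound in (6) passes to the limit. The identity in (6) holds because $\epsilon_r\Theta_r(x)\to0$ for every $x$. $\Box$

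For the converse we need a polynomial substitute for $e^{iu}$. It is constructed in Appendix A.

**Lemma 10.** *Let $N\to\infty$ and $A/N\to a\in(0,2/\pi)$. There are $c>0$ and complex polynomials $P$ of degree $N$ with the following property. Put $\omega=P'-iP$. For each fixed $j\ge0$, all large $N$ and all real $u$,*
$$|\omega^{(j)}(u)|^2\le e^{-cN}\big(1+(u/A)^{2N}\big),\qquad|P^{(j)}(u)|^2\le C_jN^2\big(1+(u/A)^{2N+2}\big),$$
*and $|P^{(j)}(0)-i^j|\le e^{-cN}$.*

**Proposition 11.** *If $p\in\mathcal B_{\tau'}$ with $\tau'<\tau$, then for every $\eta>0$ we have $p+\eta+\epsilon_r\Theta_r\in\Sigma_r$ for all large $r$.*

*Proof:* We may assume $\eta\le1$. Put $\Omega(x)=\Theta_r(x/R)=1+\epsilon_r\sum_ix_i^{2r}$. It suffices to show that $p+\eta\Omega\in\Sigma_r$.

By (3), $\Omega$ is an interior point of the closed cone $\Sigma_r$. By separation, it is enough to prove $L(p)\ge-o(1)$, uniformly over the linear functionals $L$ which are nonnegative on $\Sigma_r$ and satisfy $L(\Omega)=1$. We extend $L$ to complex polynomials by linearity. By (3),
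$$|L(x^\gamma)|\le R^{\|\gamma\|_1}\qquad(\|\gamma\|_1\le2r).\tag{15}$$
Note that $R=O(r)$, because $\tau>0$.

*Step 1: passing to the Fourier side.* Let the $F_k$ be as in (6), with $\tau'$ in place of $\tau$. The series $\sum_kF_k(z)\overline{F_k(\bar w)}$ has locally bounded partial sums, so it converges locally uniformly on $\mathbb C^{2n}$. By (6) and the Paley–Wiener–Schwartz theorem [Hö, Theorem 7.3.1], there is a distribution $G$ in the variables $(\xi,\xi')$, supported in $\Delta_{\tau'}\times\Delta_{\tau'}$, such that
$$\sum_kF_k(z)\overline{F_k(\bar w)}=G\big(e^{i\xi\cdot z-i\xi'\cdot w}\big).$$
Differentiating at the origin shows that the matrix $\big(G(\xi^\alpha\xi'^{\alpha'})\big)_{\alpha,\alpha'}$ is Hermitian positive semidefinite. Setting $z=w=x$ shows that the homogeneous part of $p$ of degree $j$ is
$$p_j(x)=\frac{i^j}{j!}\,G\big(((\xi-\xi')\cdot x)^j\big).\tag{16}$$

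Fix $\tau''\in(\tau',\tau)$. For some integer $s$, the value $|G(\Phi)|$ is at most a constant times the $C^s$ norm of $\Phi$ on $\Delta_{\tau''}\times\Delta_{\tau''}$.

*Step 2: an approximating SOS.* Apply Lemma 10 with $N=r-s-2$ and $A=\tau''R$. This is possible because $A/N\to2\tau''/(\pi\tau)<2/\pi$. A bar over a polynomial denotes conjugation of its coefficients. Put $V(w)=P(w/2)\bar P(-w/2)$, and define
$$\sigma(x)=G\big(P(\xi\cdot x)\bar P(\xi'\cdot x)\big),\qquad\tilde p(x)=G\big(V((\xi-\xi')\cdot x)\big).$$
By the positive semidefiniteness in Step 1, $\sigma\in\Sigma_N$, and so $L(\sigma)\ge0$.

By (16), $\tilde p=\sum_{j\le\deg p}i^{-j}V^{(j)}(0)\,p_j$. Lemma 10 gives $V^{(j)}(0)=i^j+O(e^{-cN})$. With (15), we conclude that $L(p-\tilde p)\to0$ uniformly in $L$. It remains to estimate $L(\sigma-\tilde p)$.

*Step 3: the error.* Put $u_t=\frac{1+t}2u-\frac{1-t}2v$ and $v_t=\frac{1+t}2v-\frac{1-t}2u$. Differentiating $P(u_t)\bar P(v_t)$ with respect to $t$, we find
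$$P(u)\bar P(v)-V(u-v)=\frac{u+v}2\int_0^1\big(\omega(u_t)\bar P(v_t)+P(u_t)\bar\omega(v_t)\big)\,dt.$$
Substitute $u=\xi\cdot x$ and $v=\xi'\cdot x$, apply $L$, and call the result $\Phi(\xi,\xi')$. Then $L(\sigma-\tilde p)=G(\Phi)$.

On $\Delta_{\tau''}\times\Delta_{\tau''}$, each derivative of $\Phi$ of order at most $s$ is bounded by a constant times the supremum of
$$\big|L\big(\omega^{(j)}(\zeta\cdot x)\;x^\alpha\,\bar P^{(l)}(\zeta'\cdot x)\big)\big|\tag{17}$$
over $j,l\le s$, $\|\alpha\|_1\le s+1$ and $\zeta,\zeta'\in\Delta_{\tau''}$. Here we use that $\Delta_{\tau''}$ is convex and symmetric.

The inequalities in Lemma 10 are univariate, so the differences of their two sides are sums of squares. Moreover, $\zeta\cdot x/A$ is a linear form in $x/R$ whose coefficients have $\ell_1$ norm at most $1$. By (15) and the choice of $N$,
$$L\big(|\omega^{(j)}(\zeta\cdot x)|^2\big)\le2e^{-cN},\qquad L\big(x^{2\alpha}|P^{(l)}(\zeta'\cdot x)|^2\big)\le2C_lN^2R^{2s+2}.$$
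The Cauchy–Schwarz inequality for $L$ now bounds (17) by $O(r^{s+2}e^{-cN/2})$. Hence $G(\Phi)\to0$ uniformly in $L$, and $L(p)\ge-o(1)$. $\Box$

*Proof of Theorem 3:* Propositions 9 and 11, applied to $p=f-\rho$, give the upper and lower bounds in i. For $\tau=0$, we also use the trivial bound $\rho_r(\epsilon_r)\ge\beta(0)$.

For ii, suppose that $\inf_{\tau>0}\beta(\tau)>\rho>\beta(0)$. By the lower bound in i and a diagonal choice, there is a sequence with $r\epsilon_r^{1/2r}\to0$ and $\rho_r(\epsilon_r)>\rho$. This contradicts the case $\tau=0$.

Finally, let the leading form of $f$ be positive definite. Choose a real even function $\phi$ with $\int\phi^2=1$ whose Fourier transform is smooth and supported in $\Delta_1$. Put $\phi_\tau(x)=\tau^{n/2}\phi(\tau x)$.

On polynomials of degree at most $\deg f$, convolution with $\phi_\tau^2$ differs from the identity by $O(\tau^{-2})$. So for large $\tau$ we have $f-f^*=g*\phi_\tau^2$, where $g$ has degree at most $\deg f$ and $\|g-(f-f^*)\|=O(\tau^{-2})$. Since $f-f^*+1\ge c(1+|x|)^{\deg f}$ for some $c>0$, there is $C$ such that
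$$|g-(f-f^*)|\le C\tau^{-2}(f-f^*+1)\quad\text{on }\mathbb R^n.$$
Hence $g+C\tau^{-2}\ge0$ for large $\tau$, and
$$f(x)-f^*+C\tau^{-2}=\int\big(g(y)+C\tau^{-2}\big)\,\phi_\tau(x-y)^2\,dy.$$
Let $F_k(z)$ be the coordinates of the function $y\mapsto(g(y)+C\tau^{-2})^{1/2}\phi_\tau(z-y)$ in an orthonormal basis of $L^2(\mathbb R^n)$. For every $l$ we have $|\phi(z)|\le C_l(1+|z|)^{-l}e^{\|{\rm Im}\,z\|_\infty}$. So the $F_k$ are entire and satisfy (6), and $\beta(\tau)\ge f^*-C\tau^{-2}$. $\Box$

## 5 Concluding Remarks

We first discuss related work. Perturbed SOS theorems go back to Lasserre [L06] and Lasserre and Netzer [LN07]. They were used to interpret numerical errors in [MWT], by Navascués et al. [NGAPP], and by Lasserre and Magron [LM19]. The last paper identifies a solver with fixed tolerances with a robust optimization problem, and the direction $\mathcal A(I)$ appears in its noise model. These works do not give rates relating the tolerance to the order.

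The closest quantitative result is due to Klep, Magron and Schötz [KMS26]. For $p\ge0$ on $\mathbb R^n$ and $0<t<1$, they show that $p+\epsilon\sum_{k\le r}|x|^{2k}/(k!)^t$ is an SOS for some $r=O(\epsilon^{-1/(1-t)})$. For fixed archimedean generators, the optimal dependence of the degree on the positivity margin was announced in [TB+26]. These results concern a margin which tends to zero. In Theorem 2 the margin is fixed, the module is arbitrary, and the error in the coefficients tends to zero.

The system (7) was studied for a fixed SDP, as $t\to0$, by Tsuchiya, Lourenço, Muramatsu and Okuno [TLMO]. Theorem 4 describes an earlier part of the path, whose objective value can be very different from that limit.

Several ingredients of our proofs are known. Step 1 in Section 4.2 follows [MWT], with bounded multipliers of the kind used by Baldi and Mourrain [BM23]. Truncating the Fourier series of a square root is used by Bach and Rudi [BR23], and passing from the Chebyshev $\ell_1$ norm to a certificate is used in [GKV26]. The rational function $P/Q$ in Lemma 7 is in the spirit of Zolotarev and Newman [Ne64]. Step 3 of that lemma is a quantitative form of Wörmann's argument [BW01]. The functional $L_0$ combines the sign pattern of the semiordering in [PD01] with the classical use of rapidly growing moments, as in [F85].

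We have determined the tolerances for which Lasserre's and Adaptive SOS relaxations are always super-accurate, and have shown that the effect is already present in exact arithmetic. The results are asymptotic. The constant in Theorem 2 depends on the data and on the margin, so it does not predict the particular orders observed in experiments. Theorem 4 does not cover different primal and dual step lengths, or the loss of accuracy caused by ill-conditioning at high orders [K26]. We do not know an analogue of Theorem 3 at the scale $e^{-cr^2}$ for compact feasible regions.

## Appendix A: A proof of Lemma 10

Define
$$Z=\int_0^\infty e^{-y}B_N(iy/A)\,dy,\qquad\omega(u)=-\frac iZB_N(-u/A),\qquad P(u)=i\int_0^\infty e^{-y}\omega(u-iy)\,dy.$$
Then $P=i\sum_{l\ge0}(-i)^l\omega^{(l)}$. So $P$ has degree $N$ and $P'-iP=\omega$. The choice of $Z$ gives $P(0)=1$.

Fix $y_0$ with $0<y_0<2/\pi-a$. Since $B_N(iy)$ is increasing, (14) gives
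$$Z\ge e^{-Ay_0}B_N(iy_0)\ge\exp\big((s_N-A)y_0-Ny_0^2/2\big)\ge e^{2cN}$$
for some $c>0$ and all large $N$.

For real $u$ we have $|\omega(u)|^2=Z^{-2}(1+(u/A)^{2N})$. The $N$ zeros of $\omega$ have distance at least $A\sin(\pi/2N)\ge A/N$ from the real axis. Therefore
$$|\omega^{(j)}(u)|\le(N^2/A)^j|\omega(u)|=O(N^j)\,|\omega(u)|,$$
which proves the first estimate.

Next, $(e^{-iu}P)'=e^{-iu}\omega$, and $|\omega(u)|$ increases with $|u|$. Hence $|P(u)|\le1+|u|\,|\omega(u)|$. Since $A=O(N)$, this gives the second estimate for $j=0$. The remaining assertions follow from
$$P^{(j)}=i^jP+\sum_{l<j}i^{j-1-l}\omega^{(l)}$$
and the bounds on $\omega^{(l)}$ and $Z$. $\Box$
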